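# ROOT-$n$ ESTIMATION IN POLYNOMIAL AND RATIONAL FIXED-EFFECT MODELS ON SPARSE RANDOM NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in nonlinear models for network data usually relies on consistent estimates of the fixed effects, or on small subnetworks within which the effects can be differenced out. A random network with bounded average degree provides neither. This paper shows that neither is needed when the conditional mean of the outcome is a polynomial, or a ratio of polynomials, in the fixed effects. Teams of any fixed size are drawn independently from an unknown distribution. It may depend on the effects, but gives no team more than a constant multiple of its probability under uniform matching. Under smoothness, boundedness, rank and identification conditions, the common parameters can be estimated at the root-$n$ rate once the number of teams per agent exceeds a constant. If that number diverges, however slowly, and outcomes are bounded and nondegenerate, one more step gives an asymptotically normal estimator with the influence function of the Neyman-orthogonal moment at the true effects. The first result is false for general analytic regression functions.

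## 1 Introduction

In data on co-authors, or on workers and firms, each agent appears only a few times. Her fixed effect is poorly estimated, and the error contaminates the parameters that describe how agents interact. Linear models can accommodate this (Kline, Saggio and Sølvsten, 2020; Verdier, 2020). For nonlinear models with unrestricted effects there are two main approaches.

The first is bias reduction. Bonhomme, Jochmans and Weidner (2024), henceforth BJW, construct moments that are Neyman-orthogonal to any order $q$ and apply them to team production. Bonhomme, Jochmans, Newey and Weidner (2026) remove the need for a likelihood. At any fixed order, root-$n$ inference by this route requires the number of observations per agent to grow like a power of the sample size. Even a bias that is exponentially small in that number does not vanish when the number stays bounded. In BJW's application the median author has four articles.

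The second approach eliminates the effects exactly (Bonhomme, 2012; Bonhomme and Dano, 2024). Bonhomme, Jochmans and Weidner (2026) show that, under analyticity, this is the limit of orthogonalization as $q\to\infty$, and stress that informative moments need not exist in the limit. Known constructions use special models and small subnetworks. Examples are the logit restrictions of Charbonneau (2017), Graham (2017) and Dano, Honoré and Weidner (2025), the multiplicative restrictions of Jochmans (2017), and the five-node determinants of Chen and Wu (2026). Closest to this paper, Crippa (2025) estimates a complementarity parameter with bounded degrees, using a growing number of four-cycles.

I give a root-$n$ estimator that needs neither growing degrees nor short cycles. It applies to regression functions that are rational in the effects, with teams of any fixed size and effects of any fixed dimension. It uses no likelihood, no single-author output, and no model of sorting. It does require that teams be drawn independently, that matching be diffuse, and that smoothness, boundedness, rank and identification conditions hold. Under these conditions:

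1. The mean squared error is $O(1/n)$ once the number of teams per agent exceeds a constant (Theorem 1).
2. If that number diverges at any rate, and outcomes are bounded and nondegenerate, standard Wald inference is available. The estimator behaves as if the orthogonal moment were evaluated at the true effects (Theorem 2).

Rationality cannot be weakened to analyticity in the first result (Proposition 1).

The estimator carries, for each agent, a noisy vector whose mean should be *proportional* to the powers of her effect. The unknown constants of proportionality only reweight teams, so they leave conditional moment restrictions intact. I show how to place all approximation error in those constants, and how to update the vectors $O(\log n)$ times with a bounded number of observations per agent.

Several ingredients are borrowed. Unbiased estimation of polynomials is classical (Hoeffding, 1948) and underlies higher-order debiasing (e.g., Koltchinskii and Li, 2023). Handling a rational function through its numerator and denominator is familiar from coin simulation (Mossel and Peres, 2005). The iteration combines message passing (Gallager, 1962) with alternating least squares on fresh samples (Jain, Netrapalli and Sanghavi, 2013). Its analysis uses leave-one-out runs, as in Ma, Wang, Chi and Chen (2020). Mossel, Neeman and Sly (2015) estimate the parameters of a bounded-degree block model consistently by counting long cycles.

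## 2 Problem statement and motivation

### 2.1 Setup

There are $N$ agents with effects $\eta_{10},\dots,\eta_{N0}\in\mathbb R^p$. We observe $n$ independent copies of $Z=(K,X,Y)$, where $K=(K_1,\dots,K_r)$ lists the $r$ distinct members of a team. The model is

$$
\mathbb E[Y\mid K,X]=m(X;\theta_0,\eta_{K0}),\qquad m=P/Q, \tag{2.1}
$$

where $\eta_K=(\eta_{K_1},\dots,\eta_{K_r})$ and the functions $P$ and $Q$ are known.

Let $\phi(\eta)$ be a vector of distinct nonconstant monomials of degree at most $\kappa$, whose first $p$ entries are $\eta$. Both $P$ and $Q$ are affine in each of $\phi(\eta_{K_1}),\dots,\phi(\eta_{K_r})$ separately, with coefficients that depend on $(X,\theta)$. The distribution of $(K,X)$ is unknown and may depend on the effects.

For arrays indexed by agents I write $\|\delta\|^2=N^{-1}\sum_k\|\delta_k\|^2$. The symbols $\nabla_\theta m$ and $\nabla_km$ denote gradients in $\theta$ and $\eta_k$. The symbol $\nabla_{\phi_k}m$ denotes the gradient in $\phi(\eta_k)$, with its entries treated as free. In the assumptions, all three are evaluated at the truth. Fix $B\ge1$.

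**Assumption 1.** Every value of $K$ has probability at most $B/N^r$, and $\mathbb P(k\in K)\ge1/(BN)$ for every $k$.

**Assumption 2.** $|Y|$, $\|\theta_0\|$ and all $\|\eta_{k0}\|$ are at most $B$, and $Q\ge1/B$ at the truth. On $\|\theta\|\le B$, the coefficients of $P$ and $Q$ and their first three derivatives in $\theta$ are bounded by $B$.

**Assumption 3.**

(i) $\mathbb E[\nabla_{\phi_k}m\,\nabla_{\phi_k}m^\top\mid k\in K]\succeq I/B$ for every $k$.

(ii) There is a family $\eta(\alpha)$, $\|\alpha\|\le1/B$, with $\eta(0)=\eta_0$, every member of which satisfies (2.1) at $\theta_0$. The first two derivatives of each $\eta_k(\alpha)$ are bounded by $B$. The matrix $\Gamma=\partial_\alpha\eta(0)$ satisfies $\|\Gamma a\|\ge\|a\|/B$ for all $a$. For all $(v_\theta,\delta)$,

$$
\mathbb E\Big(\nabla_\theta m^\top v_\theta+\sum_{k\in K}\nabla_km^\top\delta_k\Big)^2\ge\frac1B\Big(\|v_\theta\|^2+\min_a\|\delta-\Gamma a\|^2\Big).
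$$

Assumption 1 imposes no smoothness or low-rank structure on sorting, and it allows many teams to be impossible. Assumption 3(i) says that an agent's monomials would be locally identified if everything else were known. Assumption 3(ii) is the usual rank condition for nonlinear least squares. The vector $\alpha$ indexes normalizations, such as a constant moved from firms to workers, and may have dimension zero.

**Example: translog team production.** Take teams of two, $\phi(\eta)=(\eta,\eta^2)^\top$, and

$$
m=\eta_k+\eta_l+\theta_1\eta_k\eta_l+\theta_2(\eta_k^2+\eta_l^2). \tag{2.2}
$$

There are no covariates, and nobody works alone.

**Example: models with $\phi(\eta)=\eta$.** The form (2.1) includes $e^{X^\top\theta}\prod_{k\in K}\eta_k$ and its logit counterpart. It includes the model $\eta_k+\eta_l+\theta\eta_k\eta_l$ of Crippa (2025), and interactive effects $X^\top\theta+\eta_k^\top\eta_l$.

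Agents may also belong to finitely many known sides, each with its own $p$ and $\phi$. One then uses one rule of the kind built below for each side, and the proofs are unchanged. This covers a wage equation with firm-specific intercepts and slopes on worker ability, as in Bonhomme, Lamadon and Manresa (2019), without grouping firms.

### 2.2 The limits of finite-order orthogonality and local differencing

With $n/N$ teams per agent, the effects are estimated with error of order $(N/n)^{1/2}$. BJW require an error of smaller order than $n^{-1/(2q+2)}$, that is, $N=o((n/N)^q)$. This fails for every $q$ when $n/N$ is bounded.

Differencing within small subnetworks fails for another reason. For teams of two, Assumption 1 bounds the expected number of cycles of length $\ell$ by $(2Bn/N)^\ell$. So the number of tetrads, or of cycles of any fixed length, stays bounded in probability as the network grows.

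## 3 Estimation based on proportionally unbiased proxies

Throughout, $c$ and $C$ are positive constants that depend only on $B$, $r$, $\kappa$ and the dimensions of $\eta_k$, $\theta$ and $\alpha$. Constants written $L$ may also depend on a tolerance $\varepsilon$, which is eventually fixed as a function of the same quantities. Their values may change from line to line.

### 3.1 An exact updating rule

Let $\psi(\eta)=(1,\eta^\top,\dots)^\top$ list all monomials of degree at most $3\kappa$. A polynomial of degree at most $3\kappa$ in each member's effect is a multilinear function of the vectors $\psi(\eta_k)$. To *lift* it is to replace each $\psi(\eta_k)$ by a free vector $M_k$, the *proxy* for agent $k$. A *state* is a pair $x=(\theta,M)$. Let $x_0=(\theta_0,(\psi(\eta_{k0}))_k)$.

Define the polynomials

$$
g=YQ-P,\qquad z_\theta=Q^2\nabla_\theta m,\qquad z_k=Q^2\nabla_km .
$$

Let $h(Z;x)$ be the lift of $z_\theta g$, and let $\bar h(x)=\mathbb E\,h(Z;x)$.

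For $k\in K$, write $P=\sum_{a\ge0}P_a\phi_a(\eta_k)$ and $Q=\sum_{a\ge0}Q_a\phi_a(\eta_k)$, with $\phi_0=1$. Let $z_k^\dagger$ stack the quantities $P_aQ_b-P_bQ_a$, which do not involve $\eta_k$. Lift $z_k^\dagger g$ and $z_kg$ in the partners of $k$ only, and regard them as polynomials in $\eta_k$. Collect their coefficients in a vector $f_k(Z;x)$, and put

$$
u_k(x)=\mathbb E[f_k(Z;x)\mid k\in K].
$$

Any vector $u$ of this length encodes two polynomial maps. The first, corresponding to $z_k^\dagger g$, is $\eta\mapsto b_u+A_u\phi(\eta)$. Call the second $\eta\mapsto S_u(\eta)$. Let $\tilde\eta(u)$ be the first $p$ entries of $-(A_u^\top A_u)^{-1}A_u^\top b_u$, and take one Newton step:

$$
\rho(u)=\tilde\eta(u)-[\partial S_u(\tilde\eta(u))]^{-1}S_u(\tilde\eta(u)).
$$

The map $\rho$ is rational.

Call a state $x^*$ *exact* if $\theta=\theta_0$ and $M_l=s_l\psi(\eta_l(\alpha))$ for some $\alpha$ and some scalars $s_l$. At such a state, lifting multiplies each team's contribution by a product of the $s_l$, which is a function of $K$. By (2.1), both polynomial maps encoded by $u_k(x^*)$ therefore vanish at $\eta_k(\alpha)$. Hence, **whatever the values of the $s_l$,**

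$$
\bar h(x^*)=0,\qquad \rho(u_k(x^*))=\eta_k(\alpha), \tag{3.1}
$$

provided that the inverses in $\rho$ exist.

For a polynomial map $\Phi$, let $\widehat\Phi(f_1,\dots,f_d)$ be its U-statistic. It replaces each monomial $u_{i_1}\cdots u_{i_a}$ by the average of $f_{j_1,i_1}\cdots f_{j_a,i_a}$ over distinct $j_1,\dots,j_a$. For i.i.d. arguments its mean is $\Phi(\mathbb Ef_1)$.

**Lemma 1.** *Under Assumptions 1–3 there is a constant $\Lambda\ge\sup_{\|\eta\|\le B}\|\psi(\eta)\|$ with the following property. For every $\varepsilon\in(0,1/2)$ there are a polynomial map $\Phi$ and an integer $d\ge\deg\Phi$, not depending on $N$ or on the data distribution, such that:*

*(i) On each ball $\|u-u_k(x_0)\|\le c$, the first two derivatives of $\rho$ are bounded by $C$, and $\Phi(u)=\sigma(u)\psi(\rho(u))$ for a scalar $\sigma(u)\in[1-\varepsilon,1+\varepsilon]$.*

*(ii) $\|\widehat\Phi\|\le\Lambda$ whenever its $d$ arguments are values of $f_k$ at a state with $\|\theta\|\le B$ and $\max_l\|M_l\|\le\Lambda$.*

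I call the states in (ii) *admissible*. All proofs are in the Appendix.

### 3.2 Estimation

Take a starting value $(\check\theta,\check\eta)$ with $\|\check\theta\|\le B$ and $\max_k\|\check\eta_k\|\le B$. Set $\theta^0=\check\theta$ and $M_k^0=\psi(\check\eta_k)$. The tuning constants $\varepsilon,\gamma,\beta,d',C_*$ are fixed in the proofs.

Run $t_*=\lceil C_*\log N\rceil$ rounds, grouped in blocks of $\lceil\beta\log N\rceil$ rounds. The number of blocks is bounded. At the start of each block, allocate fresh data as follows.

- Take a Poisson$(d'N)$ number of unused teams, and give each to one of its members at random.
- An agent who receives at least $d$ teams is *active* and keeps the first $d$, denoted $Z_{k1},\dots,Z_{kd}$. Choose $d'$ so that $\pi_k=\mathbb P(k\text{ active})\ge1-\varepsilon$ for all $k$.
- Give every agent one more unused team $Z_{k0}$, regardless of who its members are.

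In each round of the block, update $x^t=(\theta^t,M^t)$ by

$$
\begin{aligned}
M_k^{t+1}&=(1-\gamma)M_k^t+\gamma\,\mathbf 1\{k\text{ active}\}\,\widehat\Phi\big(f_k(Z_{k1};x^t),\dots,f_k(Z_{kd};x^t)\big),\\
\theta^{t+1}&=\operatorname{proj}\Big(\theta^t+\frac\gamma N\sum_kh(Z_{k0};x^t)\Big),
\end{aligned} \tag{3.2}
$$

where $\operatorname{proj}$ is the projection on $\|\theta\|\le B$. All states are admissible, by Lemma 1(ii).

The estimator $\widehat\theta$ is the coordinatewise median of $\theta^{t_*}$ over three runs on separate data. Set $\widehat\theta=0$ if the sample is exhausted.

This uses at most $d_0N$ teams with high probability, for a constant $d_0$. When $n$ is larger, first replace each agent by $\lfloor n/(d_0N)\rfloor$ copies, and attribute each of her appearances to a random copy.

### 3.3 Intuition and discussion

Suppose that $m=\eta_k\eta_l$, where $l$ is the partner of $k$. Then $\eta_k=\mathbb E[Y\mid k]/\mathbb E[\eta_l\mid k]$. This ratio generally has no unbiased estimator based on $d$ teams. A polynomial approximation to it can be estimated without bias, but the approximation error then persists as $n$ grows.

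The denominator and numerator together, however, form a multiple of $(1,\eta_k)$. Multiplying both by a polynomial approximation to the reciprocal of the denominator brings that multiple close to one, and leaves their ratio unchanged. The approximation error has become a weight, and by (3.1) weights cause no bias. This is why $\varepsilon$ can stay fixed as $n\to\infty$.

The rule is exact only if the partners' proxies are, so it must be iterated. Near $x_0$, the iteration is a damped Jacobi method for weighted least squares, and it removes the starting error geometrically. The individual proxies remain noisy, but the errors that enter the moment for $\theta$ are averages over agents.

## 4 Asymptotic properties

### 4.1 Notation

Let $W_k$ be the data of agent $k$ in a block. Her *output* $O_k(W_k;x)$ is the pair formed by $\mathbf 1\{k\text{ active}\}\widehat\Phi$ and $h(Z_{k0};x)$. At a non-random state its mean is

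$$
\bar O_k(x)=\big(\pi_k\Phi(u_k(x)),\ \bar h(x)\big).
$$

Let $\mathcal T$ be the map (3.2) with $\bar O_k$ in place of $O_k$ and without the projection. Let $\zeta_k^t=O_k(W_k;x^t)-\bar O_k(x^t)$.

Given $x$ and $\alpha$, let $s_k$ be the first entry of $M_k$ and let $J_k=\partial\psi(\eta_{k0})$. Decompose

$$
M_k-s_k\psi(\eta_k(\alpha))=J_k\delta_k+\nu_k,
$$

where $\delta_k$ consists of entries $2,\dots,p+1$ of the left-hand side. Put $v=(v_\theta,\delta)$ with $v_\theta=\theta-\theta_0$. Define quadratic forms, with all functions evaluated at the truth, by

$$
\begin{aligned}
v^\top Hv&=\mathbb E\Big[Q^3\Big(\nabla_\theta m^\top v_\theta+\sum_{k\in K}\nabla_km^\top\delta_k\Big)^2\Big],\\
\|v\|_D^2=v^\top Dv&=\|v_\theta\|^2+\mathbb E\Big[Q^3\sum_{k\in K}(\nabla_km^\top\delta_k)^2\Big].
\end{aligned}
$$

Assumptions 1–3 make $\|\cdot\|_D$ equivalent to $\|\cdot\|$. The distance from exactness is measured by

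$$
e(x,\alpha)=\|v\|_D+C_0\|\nu\|,
$$

for a constant $C_0$. Note that $\|\theta-\theta_0\|\le e(x,\alpha)$.

### 4.2 Two useful lemmas

**Lemma 2.** *Under Assumptions 1–3 there are constants $\gamma$, $C_0$ and $c_0\in(0,1/2)$ such that the following holds for all sufficiently small $\varepsilon$. Let $x$ be admissible, with $e(x,\alpha)+\|\alpha\|+\|s(x)-1\|\le4\varepsilon$. Then*

$$
\|s(\mathcal Tx)-1\|\le(1-\gamma)\|s(x)-1\|+2\gamma\varepsilon,
$$

*and there is $\alpha'$ with $\|\alpha'-\alpha\|\le Ce(x,\alpha)$ and $e(\mathcal Tx,\alpha')\le(1-2c_0)e(x,\alpha)$.*

The next lemma shows that reusing data within a block does not change the order of the noise.

**Lemma 3.** *Under Assumptions 1–3, if $\beta$ is small enough given $\varepsilon$, then for every round $t$ and all non-random vectors with $\|a_k\|\le1$,*

$$
\mathbb E\Big(\frac1N\sum_ka_k^\top\zeta_k^t\Big)^2\le\frac LN .
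$$

### 4.3 Main results

The starting value need not be consistent. A fixed accuracy suffices, and least squares delivers it under global identification.

**Assumption 4.** The truth lies in a known compact set $\Theta\times\mathcal H^N$ on which $\|\theta\|\le B$, $\|\eta_k\|\le B$ and $Q\ge1/B$. There is a positive function $\iota$ with the following property, for every $\tau>0$. Any $(\theta,\eta)$ in this set with

$$
\mathbb E\big(m(X;\theta,\eta_K)-m(X;\theta_0,\eta_{K0})\big)^2\le\iota(\tau)
$$

is within distance $\tau$ of some $(\theta_0,\eta^*)$ that satisfies (2.1) and Assumptions 2 and 3.

**Theorem 1.** *Let Assumptions 1–3 hold. There are tuning constants and positive constants $\varepsilon_0,d_0,C$, not depending on $N$, $n$ or the data distribution, for which the following statements hold whenever $n\ge d_0N$.*

*(i) If the starting value is independent of the sample and $\|\check\theta-\theta_0\|+\|\check\eta-\eta_0\|\le\varepsilon_0$, then*

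$$
\mathbb E\|\widehat\theta-\theta_0\|^2\le C/n .
$$

*(ii) Under Assumption 4, the same bound holds when the starting value is the least-squares estimator from one half of the sample and $\widehat\theta$ uses the other half. Here $d_0$ and $C$ also depend on $\iota$.*

*(iii) For a modified estimator, (ii) remains true when $|Y|\le B$ is weakened to $\mathbb E[Y^2\mid K,X]\le B^2$.*

The bounds hold in finite samples, so Chebyshev's inequality gives conservative confidence balls of radius $O(n^{-1/2})$. Given the starting value, the estimator in (i) takes $O(n\log n)$ operations. I make no computational claim for the least-squares step or for the estimator in (iii).

For the next result, let $\tilde z$ be the residual from the population regression of $\nabla_\theta m$ on the variables $\mathbf 1\{k\in K\}\nabla_km$, $k=1,\dots,N$. Then $\tilde z\,(Y-m)$ is the first-order Neyman-orthogonal moment for least squares. Put

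$$
\mathcal I=\mathbb E[\tilde z\tilde z^\top],\qquad \Omega=\mathbb E[(Y-m)^2\tilde z\tilde z^\top].
$$

These objects are evaluated at the truth. If the effects require a normalization, take the version $\eta^*$ that Assumption 4 associates with the starting value.

**Theorem 2.** *Consider a sequence of models satisfying Assumptions 1–4 with the same $B$, $\iota$, $r$, $\kappa$ and dimensions. Suppose that $\operatorname{Var}(Y\mid K,X)\ge1/B$ and $n/N\to\infty$. Reserve any fixed share in $(0,1)$ of the sample for preliminary steps, and let $n'$ teams remain. There is an estimator $\widetilde\theta$ such that*

$$
\sqrt{n'}(\widetilde\theta-\theta_0)=\mathcal I^{-1}\frac1{\sqrt{n'}}\sum_{j=1}^{n'}\tilde z_j\big(Y_j-m(X_j;\theta_0,\eta_{K_j0})\big)+o_P(1).
$$

*There are also consistent estimators $\widehat{\mathcal I}$ and $\widehat\Omega$, and $\widehat\Omega^{-1/2}\widehat{\mathcal I}\sqrt{n'}(\widetilde\theta-\theta_0)\overset d\to\mathcal N(0,I)$.*

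Within this class of models, the requirement $N=o((n/N)^q)$ is thus replaced by $n/N\to\infty$.

**Example: translog team production (continued).** Let $\Theta=[1/b,b]^2$ and $\mathcal H=[0,b]$ for some $b>1$, with the truth in the interior. Let outcomes be bounded. Suppose that every ordered pair of distinct agents has probability between $1/(bN^2)$ and $b/N^2$, and that the second-moment matrix of $(1,\eta_{k0},\eta_{k0}^2)$ across agents is at least $I/b$. Appendix A.7 verifies Assumptions 1–4 for all large $N$. Both curvature parameters are therefore root-$n$ estimable at a sufficiently large, but bounded, average degree.

Finally, some restriction on the form of $m$ is necessary, even for teams of one.

**Proposition 1.** *Let $r=1$, let $K$ be uniform, and let $X$ be an independent fair coin. Let $Y$ be binary, with mean $\eta_K$ if $X=0$ and $\theta+\eta_K^{\sqrt2}$ if $X=1$, where $\eta_k\in[1/4,1/2]$ and $|\theta|\le1/10$. For every fixed value of $n/N$,*

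$$
n\,\inf_{\widehat\theta}\,\sup_{\theta,\eta}\,\mathbb E(\widehat\theta-\theta)^2\to\infty\quad\text{as }N\to\infty .
$$

This regression function is analytic on the parameter set, and it identifies $(\theta,\eta)$ with a Lipschitz inverse.

## 5 Final remarks

For rational regression functions on diffusely matched networks, and under the conditions above, root-$n$ estimation of common parameters does not require consistent estimation of any fixed effect.

The results have limits. The constant $d_0$ comes from a polynomial approximation argument and may be far larger than the degrees seen in applications. At bounded degree I obtain the rate but no limit distribution. Assumption 1 excludes the frequent repeat collaborations found in real co-authorship data. The CES function used by BJW is not rational and is not covered, and neither are average effects.

# APPENDIX

## A Proofs

Conditionally on $k\in K$, each value of $K$ has probability at most $B^2/N^{r-1}$. Hence

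$$
u_k(\theta,M)=N^{-(r-1)}\sum_{l_1,\dots,l_{r-1}}G_{k,l_1,\dots,l_{r-1}}(\theta)[M_{l_1},\dots,M_{l_{r-1}}]. \tag{A.1}
$$

The $G$ are non-random multilinear maps, bounded by $C$ together with two derivatives in $\theta$. The function $\bar h$ has the same form with $r$ indices. So $u_k$ and $\bar h$ have bounded first and second derivatives in the norm $\|\cdot\|$ on bounded sets of states, uniformly in $k$. Because of (A.1), closeness of the proxies in mean square controls every $u_k$.

### A.1 Proof of Lemma 1

Let $u=u_k(x_0)$. By (2.1), $A_u=-\mathbb E[z_k^\dagger\,Q\,\nabla_{\phi_k}m^\top\mid k\in K]$. Entry $a$ of $Q^2\nabla_{\phi_k}m$ is

$$
\sum_b\phi_b(\eta_{k0})(P_aQ_b-P_bQ_a),
$$

which is a bounded non-random linear combination of the entries of $z_k^\dagger$. So a bounded matrix times $A_u$ equals

$$
\mathbb E[Q^3\nabla_{\phi_k}m\nabla_{\phi_k}m^\top\mid k\in K]\succeq B^{-4}I.
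$$

It follows that $A_u^\top A_u\succeq cI$ and $\tilde\eta(u)=\eta_{k0}$. Since $\phi$ begins with $\eta$, we also have

$$
-\partial S_u(\eta_{k0})=\mathbb E[Q^3\nabla_km\nabla_km^\top\mid k\in K]\succeq B^{-4}I .
$$

Let $\Delta_1=\det(A_u^\top A_u)$. Let $\Delta_2$ be $\det\partial S_u(\tilde\eta(u))$ times a power of $\Delta_1$ that makes it a polynomial in $u$. For a sufficiently high power $\Delta$ of $\Delta_1\Delta_2$, the map $\Delta\cdot(\psi\circ\rho)$ is polynomial. The map $\rho$ is smooth where $\Delta\ne0$, and every $u_k(x_0)$ lies in the fixed compact set $\{\|u\|\le C,\ |\Delta|\ge c\}$.

Choose a smooth function $\chi$ that equals one on a neighborhood of this set and has compact support in $\{\Delta\neq0\}$. Put

$$
F=\chi\cdot(\psi\circ\rho),\qquad \Lambda=\max\Big\{1+\sup\|F\|,\ \sup_{\|\eta\|\le B}\|\psi(\eta)\|\Big\}.
$$

Let $\mathcal U$ be a closed ball containing the support of $\chi$ and all values of $f_k$ at admissible states. Approximate the smooth function $\chi/\Delta$ on $\mathcal U$ by a polynomial $w$, closely enough that

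$$
\Phi=w\,\Delta\cdot(\psi\circ\rho)
$$

is within $\varepsilon$ of $F$ on $\mathcal U$.

Part (i) holds with $\sigma=w\Delta$, because the first entry of $F$ is $\chi$. For arguments in $\mathcal U$, the U-statistic differs by at most $L/d$ from $\Phi$ evaluated at their average. This gives (ii) for large $d$. ∎

### A.2 Proof of Lemma 2

Write $e=e(x,\alpha)$. Let $x^*$ be the exact state with proxies $s_k\psi(\eta_k(\alpha))$. Both $x$ and $x^*$ are within $C\varepsilon$ of $x_0$, and $\|x-x^*\|\le Ce$. By (A.1), Lemma 1(i) applies along the segment between them, for every $k$. With $\rho_k=\rho(u_k(x))$, equation (3.1) gives

$$
\rho_k-\eta_k(\alpha)=\partial(\rho\circ u_k)(x_0)(x-x^*)+O(\varepsilon e),
$$

uniformly in $k$. Likewise, $\bar h(x)=\partial\bar h(x_0)(x-x^*)+O(\varepsilon e)$.

At $u_k(x_0)$ the differential of $\rho$ is $-[\partial S_u(\eta_{k0})]^{-1}(dS_u)(\eta_{k0})$, because the terms in $d\tilde\eta$ cancel. Differentiating a lift in the direction $J_l\delta_l$ is the same as differentiating the polynomial in the direction $\delta_l$. Derivatives of the instruments multiply $g$, so they have mean zero. Finally, $\mathbb E[\nabla g\mid K,X]=-Q\nabla m$. Therefore

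$$
\begin{aligned}
\rho_k-\eta_k(\alpha)&=\delta_k-(D^{-1}Hv)_k+O(\|\nu\|+\varepsilon e),\\
\bar h(x)&=-(D^{-1}Hv)_\theta+O(\|\nu\|+\varepsilon e).
\end{aligned}
$$

We have $\pi_k\Phi(u_k(x))=\sigma_k\psi(\rho_k)$ with $|\sigma_k-1|\le2\varepsilon$. This proves the claim about $s$. Since $\max_k\|\rho_k-\eta_k(\alpha)\|\le Ce$, we also have

$$
\sigma_k\big[\psi(\rho_k)-\psi(\eta_k(\alpha))\big]=J_k(\rho_k-\eta_k(\alpha))+O(\varepsilon e).
$$

So the coordinates of $\mathcal Tx$ relative to $\alpha$ satisfy

$$
v'=(I-\gamma D^{-1}H)v+O(\|\nu\|+\varepsilon e),\qquad \nu'=(1-\gamma)\nu+O(\varepsilon e).
$$

Fix $\gamma\le1$ with $\gamma H\preceq D$. By Assumption 3(ii), the kernel of $H$ is $\{(0,\Gamma a)\}$, and $H\succeq cD$ on its $D$-orthogonal complement. The operator $I-\gamma D^{-1}H$ is self-adjoint for the $D$ inner product. Hence

$$
(I-\gamma D^{-1}H)v=(0,\Gamma a)+v^\perp,\qquad \|a\|\le Ce,\quad \|v^\perp\|_D\le(1-c\gamma)\|v\|_D .
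$$

Set $\alpha'=\alpha+a$. This changes $M_k-s_k\psi(\eta_k(\alpha))$ by $-J_k(\Gamma a)_k$, up to an array of norm $O(\varepsilon e)$. Thus

$$
e(\mathcal Tx,\alpha')\le(1-c\gamma)\|v\|_D+\big[C_1+C_0(1-\gamma)\big]\|\nu\|+C\varepsilon e,
$$

where $C_1$ does not depend on $C_0$. Take $C_0=2C_1/\gamma$, and then take $\varepsilon$ small. ∎

### A.3 Proof of Lemma 3

Regard the sample as the beginning of an infinite i.i.d. sequence. Condition on earlier blocks, and count $t$ from the start of the current block, so that $t\le\beta\log N$. The $W_k$ are independent, by Poisson thinning.

Say that $k$ *points to* $l$ if $l$ is a partner of $k$ in one of $Z_{k1},\dots,Z_{kd}$, or a member of $Z_{k0}$. An agent points to at most $(d+1)r$ agents, and to any given agent with probability at most $L/N$. Her output is bounded. It is Lipschitz in $\theta$ and in the proxies of the agents to whom she points, and depends on no other proxy.

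Let $\mathcal A_l$ be the set of agents from which $l$ can be reached in at most $t$ steps, including $l$ itself. This set does not depend on $W_l$. Let $\mathcal C$ be the set of agents on directed cycles of length at most $t+1$.

*Step 1: these sets are small.* Reveal the data one agent at a time, following pointers from $k$ for $t+1$ steps. The set $\mathcal S$ of agents encountered has size at most $\ell=((d+1)r)^{t+2}$. For $k\ne l$, the event $k\in\mathcal A_l$ requires a newly revealed agent to point to $l$. It therefore has probability at most $L\ell/N$.

Given this exploration, take $k'\notin\mathcal S\cup\{l\}$ and explore from $k'$. The event $k'\in\mathcal A_l$ requires a newly revealed agent to point into $\mathcal S\cup\{l\}$. It has conditional probability at most $L\ell^2/N$. Summing over $k$ and $k'$ gives $\mathbb E|\mathcal A_l|^2\le L\ell^3$.

The same argument applies to $\mathcal C$, with targets $\{k\}$ and $\mathcal S\cup\{k'\}$. Hence

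$$
\mathbb E|\mathcal A_l|^2+\mathbb E|\mathcal C|^2\le L^{t+1}. \tag{A.2}
$$

*Step 2: deleting an agent.* To delete an agent is to set her output to zero throughout the block and remove her pointers. Compare two runs that differ only by the deletion of $l$. Let $\omega_i$ be the largest difference after $i$ rounds in $\theta$, or in the proxy of an agent who cannot reach $l$ in $i$ or fewer steps. By (3.2),

$$
\omega_0=0,\qquad \omega_{i+1}\le L\omega_i+L|\mathcal A_l|/N\quad(i<t).
$$

So $\omega_t\le L^{t+1}|\mathcal A_l|/N$.

Write $\zeta_k(x)=a_k^\top[O_k(W_k;x)-\bar O_k(x)]$. The function $\bar O_k$ is Lipschitz for the norm $\|\theta\|+N^{-1}\sum_l\|M_l\|$. The final states $x$ and $x'$ of the two runs therefore satisfy

$$
|\zeta_k(x)-\zeta_k(x')|\le L\,\mathbf 1\{W_k\text{ points into }\mathcal A_l\}+L^{t+1}|\mathcal A_l|/N. \tag{A.3}
$$

*Step 3: the second moment.* Let $x^{-k}$ and $x^{-kl}$ be the states at round $t$ with the indicated agents deleted. By (A.3) with $l=k$,

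$$
\sum_k|\zeta_k(x^t)-\zeta_k(x^{-k})|\le L|\mathcal C|+\frac{L^{t+1}}N\sum_k|\mathcal A_k| .
$$

By (A.2), this has second moment at most $L^{t+1}$.

Both $\zeta_k(x^{-k})$ and $\zeta_k(x^{-kl})$ have mean zero given all data other than $W_k$, and the latter does not depend on $W_l$. So, for $k\neq l$,

$$
\mathbb E[\zeta_k(x^{-k})\zeta_l(x^{-l})]=\mathbb E\big[\{\zeta_k(x^{-k})-\zeta_k(x^{-kl})\}\{\zeta_l(x^{-l})-\zeta_l(x^{-kl})\}\big].
$$

Apply (A.3) to each factor. The relevant sets are $\mathcal A_l$ with $k$ deleted and $\mathcal A_k$ with $l$ deleted. They depend on neither $W_k$ nor $W_l$, so the two indicators are independent given the remaining data. The absolute value of the expectation is thus at most

$$
L^{t+1}\,\mathbb E(|\mathcal A_k||\mathcal A_l|)/N^2\le L^{t+1}/N^2.
$$

The diagonal terms are bounded. Altogether, $\mathbb E(\sum_k\zeta_k(x^t))^2\le LN+L^{t+1}$. Choose $\beta$ so that $L^{\beta\log N}\le N$. ∎

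### A.4 Proof of Theorem 1

*Reduction to $n\asymp N$.* Copying agents preserves Assumptions 1, 2 and 3(i), and the starting error. It also preserves Assumption 3(ii), with $B^2$ in place of $B$. Indeed, the quadratic form there equals its value at the averages $\bar\delta$ over copies, plus a variance term of at least $B^{-2}\|\delta-\bar\delta\|^2$.

It therefore suffices to prove a bound of order $1/N$. If $d_0$ is large, the sample is exhausted with probability at most $e^{-cN}$, so we may work with an infinite sequence of teams. Condition on the starting value. Fix $\varepsilon$ as in Lemma 2 and $\beta$ as in Lemma 3, and take $C_*=1/c_0$.

*Separating the noise.* Define $\bar M^0=M^0$ and

$$
\bar M_k^{t+1}=(1-\gamma)\bar M_k^t+\gamma\pi_k\Phi(u_k(x^t)).
$$

The state $\bar x^t=(\theta^t,\bar M^t)$ is admissible. The difference $V^t=M^t-\bar M^t$ is a combination of the proxy parts of $\zeta^0,\dots,\zeta^{t-1}$, with nonnegative weights that sum to at most one. So $V^t$ obeys the bound in Lemma 3.

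In (A.1) at $\theta_0$, replace $M^t$ by $\bar M^t$ one argument at a time. Each resulting term has $V^t$ in one argument and bounded vectors in the others. It is bounded by $C$ times an average, over the other indices, of expressions $\|N^{-1}\sum_lG_lV_l^t\|$ with bounded non-random linear maps $G_l$. Therefore

$$
\mathbb E\|u_k(\theta_0,M^t)-u_k(\theta_0,\bar M^t)\|^2\le L/N .
$$

The same holds for $\partial_\theta u_k$, $\bar h$ and $\partial_\theta\bar h$. Expanding in $\theta$ around $\theta_0$ now gives nonnegative random variables $\xi_t$, with $\mathbb E\xi_t^2\le L/N$, such that

$$
\Big(\frac1N\sum_k\|u_k(x^t)-u_k(\bar x^t)\|^2\Big)^{1/2}+\|\bar h(x^t)-\bar h(\bar x^t)\|\le\xi_t+C\|\theta^t-\theta_0\|^2 \tag{A.4}
$$

for $t\le t_*$. For $t<t_*$, add to $\xi_t$ the norm of the $\theta$-part of $N^{-1}\sum_k\zeta_k^t$. This preserves the moment bound. Since $\Phi$ is Lipschitz on $\mathcal U$, the state $\bar x^{t+1}$ before projection is within $L(\xi_t+\|\theta^t-\theta_0\|^2)$ of $\mathcal T\bar x^t$.

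*Contraction.* Set $\alpha_0=0$, choose $\alpha_{t+1}$ by Lemma 2, and write $e_t=e(\bar x^t,\alpha_t)$. Then $e_0\le C\varepsilon_0$. The function $e(\cdot,\alpha)$ is Lipschitz, and projecting $\theta$ does not increase it. As long as the hypothesis of Lemma 2 holds and $Le_t\le c_0$, we obtain

$$
e_{t+1}\le(1-2c_0)e_t+L(\xi_t+e_t^2)\le(1-c_0)e_t+L\xi_t . \tag{A.5}
$$

Let $\mathcal G$ be the event $\sum_t\xi_t\le\varepsilon_0$. On $\mathcal G$, if both conditions hold before round $t$, then

$$
\sum_{i\le t}e_i+\|\alpha_t\|\le L\Big(e_0+\sum_i\xi_i\Big)\le L\varepsilon_0,\qquad \|s(\bar x^t)-1\|\le2\varepsilon+L\varepsilon_0 . \tag{A.6}
$$

For small enough $\varepsilon_0$, both conditions then hold at round $t$ too. By induction, (A.5) holds in every round on $\mathcal G$. Minkowski's inequality gives

$$
\big(\mathbb E[e_{t_*}^2\mathbf 1_{\mathcal G}]\big)^{1/2}\le(1-c_0)^{t_*}e_0+\frac L{c_0\sqrt N}\le\frac L{\sqrt N}. \tag{A.7}
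$$

By Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le L(t_*+1)^2/N$. Two or more of the three runs therefore fail with probability $O((1+\log N)^4/N^2)$. Otherwise, each coordinate of the median is no further from the truth than the worse of two successful runs. Since $\widehat\theta$ is bounded, (i) follows.

*Proof of (ii).* On $\Theta\times\mathcal H^N$, the loss $(Y-m)^2$ is bounded and Lipschitz for the maximum norm. For any fixed mesh, this set has a net with at most $C^N$ points. By Hoeffding's inequality, the sample and population losses differ uniformly by at most $\iota(\varepsilon_0/2)/2$, except with probability $2C^Ne^{-cn}$. This is at most $2e^{-cn/2}$ when $d_0$ is large. Outside that event, Assumption 4 places the least-squares estimator close enough to some $(\theta_0,\eta^*)$. Apply (i) with $\eta^*$ in place of $\eta_0$.

*Proof of (iii).* Let $Y_j^*\in\{-B,B\}$ be conditionally independent outcomes with the same conditional means as the $Y_j$. Part (ii) applies to them. Average the estimator over its auxiliary randomization, which does not increase its mean squared error.

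Given all $(K_j,X_j)$, the result is a function on $\{-B,B\}^n$. It has a unique extension that is affine in each argument. The modified estimator is this extension evaluated at $(Y_1,\dots,Y_n)$.

Expand the extension in products of centered outcomes. These products are conditionally orthogonal, and $\operatorname{Var}(Y_j\mid K_j,X_j)\le\operatorname{Var}(Y_j^*\mid K_j,X_j)$. So the modified estimator has the same conditional mean as the estimator based on $Y^*$, and no larger a conditional variance. ∎

### A.5 Proof of Theorem 2

Split the reserved sample into three equal parts.

*First part.* Compute the least-squares estimator $(\check\theta,\check\eta)$. By the net argument above, it is consistent for $(\theta_0,\eta^*)$ in the norm $\|\cdot\|$. Relabel $\eta^*$ as $\eta_0$.

The coefficients of the regression that defines $\tilde z$ can be chosen bounded in mean square, by Assumption 3(ii). The normal equation for agent $k$, together with Assumptions 1 and 3(i), then bounds each coefficient by $C$. Run the sample version of this regression at $(\check\theta,\check\eta)$ subject to that bound, and call the residual function $\hat z(K,X)$.

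The net argument, applied jointly to the parameters and the coefficients, gives $\mathbb E\|\hat z\|^2\le\mathbb E\|\tilde z\|^2+o_P(1)$, where the expectations are over a new team. The function $\hat z$ is within $o_P(1)$ in mean square of the residual that uses the same coefficients and the true gradients. By Pythagoras' theorem, $\mathbb E\|\hat z-\tilde z\|^2=o_P(1)$.

*Second part.* Run (3.2) once, with copies, and write $\bar u_k=u_k(x^{t_*})$. This is the same for all copies of agent $k$. Let $\alpha=\alpha_{t_*}$, and let $u_k^*$ be the value of $u_k$ at the exact state associated with $(\bar x^{t_*},\alpha)$. By (A.4), (A.6) and (A.7),

$$
\|\theta^{t_*}-\theta_0\|^2+\frac1N\sum_k\|\bar u_k-u_k^*\|^2=O_P(1/n),\qquad \alpha=o_P(1). \tag{A.8}
$$

With probability tending to one, every $u_k^*$ is interior to $\{\chi=1\}$ and satisfies $\rho(u_k^*)=\eta_k(\alpha)$.

*Third part.* Allocate teams to the original agents by Poisson thinning, as before. Partners receive random copy labels. Call an agent active if she has at least $d_n=\lfloor cn/N\rfloor$ teams, where $c$ is small enough, given the reserved share, that each agent is active with probability tending uniformly to one.

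Construct $\Phi_n$ as in Lemma 1, with $\Phi_n-F$ and its first derivative bounded by $\varepsilon_n\to0$ on $\mathcal U$. For a fixed polynomial, the U-statistic differs by $O(1/d_n)$ from the polynomial at the sample average. In $L^2$ it also differs by $O(1/d_n)$ from its linear Hoeffding projection. Let $\Phi_n$ change slowly enough that both differences are $o(d_n^{-1/2})$.

Let $M_k'$ be $\widehat\Phi_n$ evaluated at the $d_n$ vectors $f_k(\cdot\,;x^{t_*})$, and let $M_k^*=\Phi_n(u_k^*)$. Set both to zero for inactive agents. The state $(\theta_0,M^*)$ is exact. Both $M^*$ and $M'$ are bounded, and they converge to $\psi(\eta_0)$ in the norm $\|\cdot\|$, in probability.

*The estimator.* Let $g(Z;\theta,M)$ be the lift of $g$, and let $\check Q$ and $\check m$ denote values at $(\check\theta,\check\eta)$. On the remaining $n'$ teams, put

$$
\widetilde\theta=\theta^{t_*}+\widehat{\mathcal I}^{-1}\frac1{n'}\sum_j\frac{\hat z_j}{\check Q_j}\,g(Z_j;\theta^{t_*},M').
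$$

Here $\widehat{\mathcal I}$ and $\widehat\Omega$ are the sample averages of $\hat z\hat z^\top$ and $(Y-\check m)^2\hat z\hat z^\top$. Both are consistent.

Let $\mu(\theta,M)=\mathbb E[\hat z\,g(Z;\theta,M)/\check Q]$, with the expectation over a new team. The summands in $\widetilde\theta$ are conditionally i.i.d. and converge in mean square to $\tilde z(Y-m)$. Their average is therefore the average of $\tilde z(Y-m)$, plus $\mu(\theta^{t_*},M')$, plus $o_P(n^{-1/2})$. Moreover,

$$
\mu(\theta^{t_*},M')-\mu(\theta_0,M')=-(\mathcal I+o_P(1))(\theta^{t_*}-\theta_0).
$$

It remains to show that $\mu(\theta_0,M')=o_P(n^{-1/2})$.

Condition on the first two parts and on who is active. Write $M'-M^*=a+\zeta'$, where $a_k=\Phi_n(\bar u_k)-\Phi_n(u_k^*)$ for active agents and $a_k=0$ otherwise. Then $\|a\|=O_P(n^{-1/2})$. The $\zeta_k'$ are bounded, independent and centered, with variance $O(1/d_n)$. Their averages against bounded non-random weights thus have second moment $O(1/n)$.

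The function $\mu(\theta_0,\cdot)$ has the form (A.1) and vanishes at $M^*$. Expand it around $M^*$. In a term with two or more factors from $\{a,\zeta'\}$, sum first over the index of one such factor, and apply the Cauchy–Schwarz inequality in the index of another. The term is $O_P(n^{-1/2})(\|a\|+\|\zeta'\|)=o_P(n^{-1/2})$.

The linear term is $N^{-1}\sum_kb_k(a_k+\zeta_k')$, for bounded matrices $b_k$. If $\hat z/\check Q$ and $M^*$ were replaced by their limits, we would have

$$
b_kJ_k=-N\,\mathbb E[\mathbf 1\{k\in K\}\tilde z\,\nabla_km^\top]=0 .
$$

Hence $N^{-1}\sum_k\|b_kJ_k\|^2=o_P(1)$. Since $\partial F(u_k^*)=\partial\psi(\eta_k(\alpha))\,\partial\rho(u_k^*)$, every $u\in\mathcal U$ satisfies

$$
\|b_k\,\partial\Phi_n(u)\|\le C\big(\|b_kJ_k\|+\|\alpha\|+\varepsilon_n+\|u-u_k^*\|\big).
$$

With (A.8), this gives $N^{-1}\sum_kb_ka_k=o_P(n^{-1/2})$. It also shows that the conditional second moment of $N^{-1}\sum_kb_k\zeta_k'$ is at most

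$$
\frac C{Nd_n}\Big(\frac1N\sum_k\|b_k\,\partial\Phi_n(\bar u_k)\|^2+o(1)\Big)=o_P(1/n).
$$

This proves the expansion. Its summands are bounded, and the eigenvalues of $\mathcal I$ and $\Omega$ are bounded away from zero. Lindeberg's theorem, applied conditionally on the first part of the sample, gives the normal limit. ∎

### A.6 Proof of Proposition 1

The proof is a zero-information argument in the spirit of Chamberlain (1986). A Poisson$(2n)$ sample contains $n$ observations with probability tending to one, so it suffices to bound testing errors in that experiment. With $\lambda=n/N$, each agent then contributes four independent Poisson counts with means

$$
\lambda(a,\,1-a,\,b,\,1-b),\qquad a=\eta_k,\quad b=\theta+\eta_k^{\sqrt2}.
$$

Draw the effects independently and uniformly on $[1/4,1/2]$. Let $P_0$ be the law of one agent's counts $y$ at $\theta=0$.

For $\varphi\in L^2(P_0)$, let $\Psi(a,b)$ be the mean of $\varphi$ under the Poisson law above. We have $P_0(y)\ge e^{-2\lambda}(\lambda/8)^{|y|}/y!$. By the Cauchy–Schwarz inequality, the series that defines $\Psi$ converges locally uniformly on $\mathbb C^2$. So $\Psi$ is entire.

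Suppose that $\varphi$ is orthogonal to $\mathbb E[\varpi(\eta)\mid y]$ for every bounded function $\varpi$. Then $\Psi(e^z,e^{\sqrt2z})=0$ on a real interval, and hence for all $z\in\mathbb C$. Replacing $z$ by $z+2\pi ij$, $j\in\mathbb Z$, shows that $\Psi(e^z,\cdot)$ has infinitely many zeros on a circle. Therefore $\Psi\equiv0$.

The inner product of $\varphi$ with the score for $\theta$ is an average of $\partial_b\Psi$, so it is zero. The score thus lies in the closure of the functions $\mathbb E[\varpi\mid y]$. For any $\tau>0$, choose a bounded $\varpi$ with mean zero that approximates it with mean squared error at most $\tau$.

Consider the path with $\theta=t$ and prior density $1-t\varpi$ relative to the uniform law. Its probabilities are smooth in $t$, with logarithmic derivatives of order $1+|y|$. It is therefore differentiable in quadratic mean, with information at most $\tau$ at $t=0$.

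For a small absolute constant $c$ and $t=c(\tau N)^{-1/2}$, the laws of the full sample at $0$ and $t$ are eventually within total variation $1/2$. Le Cam's two-point bound shows that the minimax risk is eventually at least $c'/(\tau N)$, for an absolute constant $c'>0$. Since $\tau$ is arbitrary, the result follows. ∎

### A.7 Verification of the translog example

Assumptions 1 and 2 are immediate. Assumption 3(i) holds for large $N$, because $\nabla_{\phi_k}m=(1+\theta_{10}\eta_{l0},\ \theta_{20})^\top$ and the partner's effect has variance bounded away from zero.

For $(\theta,\eta)$ in the parameter set, let $\tau$ be the root mean square of $m(\theta,\eta)-m(\theta_0,\eta_0)$ over all $N^2$ pairs. I show that

$$
\|\theta-\theta_0\|+\|\eta-\eta_0\|\le C\tau. \tag{A.9}
$$

We may assume that $\tau$ is small. Removing row and column means from (2.2) leaves $\theta_1\eta^c(\eta^c)^\top$, where $\eta^c$ is $\eta$ minus its average. This rank-one matrix is within $\tau$, in root mean square, of its true value, whose norm is bounded away from zero. It follows that $\|\eta-a_0-a_1\eta_0\|\le C\tau$ for some bounded scalars $a_0$ and $a_1$.

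Substitute this in (2.2) and compare coefficients, using the lower bound on the moment matrix. With $\vartheta=\theta_1+2\theta_2$, up to errors of order $\tau$,

$$
a_0(2+\vartheta a_0)=0,\qquad a_1(1+\vartheta a_0)=1,\qquad a_1^2\theta=\theta_0 .
$$

The root $a_0=-2/\vartheta$ gives $a_1=-1$, which contradicts the nonnegativity of $\eta$ and $\eta_0$. So $(a_0,a_1,\theta)=(0,1,\theta_0)+O(\tau)$, proving (A.9).

The pairs with $k=l$ contribute at most $C(\|\theta-\theta_0\|^2+\|\eta-\eta_0\|^2)/N$ to $\tau^2$. For large $N$ they can therefore be dropped from (A.9). By the lower bound on the matching probabilities, (A.9) then holds under the actual distribution of teams. This is Assumption 4. Differentiating it at the truth gives Assumption 3(ii), with $\alpha$ of dimension zero. ∎
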